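\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\numberwithin{equation}{section}

\title[Convergence, cycles and chaos in mean-field oligopolies]{Convergence, cycles and chaos of best responses in mean-field oligopolies with strategic complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the mean-field game of capacity expansion with strategic complementarities of Dianetti, Federico, Ferrari and Floccari. The volatility is constant, the data are smooth, the cost is strongly convex, and the marginal revenue is positive unless the drift is affine. The Banach iteration and the Fictitious Play are known to converge from two extremal initial guesses, and we ask whether the guess can be arbitrary. If all firms start from the same capacity and there is no noise, both algorithms converge from every bounded guess. For every other initial distribution and volatility, and every $k\ge2$, we construct a concave drift and a price function for which the Banach iteration, started from the constant initial mean, falls on an attracting cycle of period $k$. From other guesses it follows any prescribed binary sequence. The Fictitious Play can also fail to converge, in a game with three initial capacities.
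\end{abstract}

\maketitle

\noindent\textbf{Keywords}: Mean-field games; strategic complementarity; Banach iteration; fictitious play; periodic orbits; chaos.

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 91A26, 93E20, 37C65.

\smallskip
\noindent\textbf{JEL subject classification}: C62, C63, C73, L11.

\section{Introduction}

We study how two learning algorithms depend on their initial guess in the mean-field game (MFG) of \cite{DFFF}. Firms invest to enlarge their production, and the marginal revenue of each firm increases with the mean production of the population. The best response map is therefore monotone. Theorem 2.18 in \cite{DFFF} shows that its iteration (the \emph{Banach iteration}) and the Fictitious Play converge when they start from the lowest or the highest feasible mean production. The experiments in \cite[Section 3]{DFFF} go beyond that theorem: they start the Banach iteration from constant paths, and still find convergence. This suggests that the restriction on the initial guess might be removed.

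For the Banach iteration we determine exactly the populations for which it can be removed. We work with constant volatility and under Assumption \ref{ass} below, a regular version of the hypotheses of \cite{DFFF}.

First, suppose that the firms are \emph{identical}, meaning that they have the same initial capacity and face no noise. Then both algorithms converge from every bounded guess (Theorem \ref{thm:conv}). The interaction may be arbitrarily strong, and the equilibria need not be isolated.

Second, any heterogeneity is enough to lose this property. Fix an initial distribution that is not a point mass, or a positive volatility, however small. Fix also any horizon, discount rate and investment cap. For each $k\geq 2$ we find a drift and a price function such that the iteration, started from the constant initial mean, falls on an attracting cycle of period $k$. In the same game, other guesses make the terminal mean follow any prescribed sequence of high and low values (Theorem \ref{thm:chaos}).

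Third, averaging the past responses does not restore convergence in general. With three initial capacities, the Fictitious Play can fail to converge from some guess (Theorem \ref{thm:fp}).

\subsection{Related literature}
Monotone iteration from an extremal profile goes back to \cite{Topkis}. It was developed for MFGs in \cite{DFFN1,DFFN2,Dianetti,DFFF}, the works closest to ours. From other profiles, monotonicity confines the limit points between the extremal equilibria \cite{MR}. Bounds that depend on the initial profile were recently obtained for binary-action games in \cite{Neary}. For potential MFGs, the cluster points of the Fictitious Play are equilibria \cite{CH}. Failures of fixed point iterations in MFGs without complementarities are well documented, see e.g.\ \cite{CK}.

Abstract monotone systems need not converge either. Smale \cite{Smale} embedded arbitrary dynamics in an unordered hypersurface by adding a large transversal term, and we use this device in Subsection \ref{app:chaos}. Stable cycles of strongly monotone maps appear in \cite{Takac}, and two players who copy each other already give a cycle of period two. The difficulty here is the narrowness of the model: there is one population, the state is scalar, the data do not depend on time, and firms interact only through the current mean. We know of no earlier example of non-convergence in this class.

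The proof of Theorem \ref{thm:conv} also has classical ingredients. Describing equilibria through a fictitious planner is an idea of \cite{LP,KLR}. To pass from cluster points to convergence we use an error bound in the style of \cite{LT} and the length argument of {\L}ojasiewicz. The principle that gradient-like systems converge when their equilibria degenerate in only one direction is found in \cite{HR}.

\subsection{Organization of the paper}
Section \ref{sec:model} recalls the model and treats identical firms. Section \ref{sec:counter} states the counterexamples, and Section \ref{sec:concl} discusses their scope. The proofs are collected in Appendix \ref{app}.

\section{The mean-field game model and its algorithms}\label{sec:model}

\subsection{Model formulation}
Fix $T,\rho,\bar a>0$ and a constant $\sigma\ge0$. Let $W$ be a Brownian motion, and let $x_0$ be an independent square integrable random variable with law $\mu_0$. Let $(\mathcal F_t)_t$ be the augmented filtration they generate. The set $\mathcal A$ of investment plans consists of the progressively measurable processes with values in $A:=[0,\bar a]$. The production $X=X^\alpha$ solves
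\[
dX_t=b(X_t,\alpha_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0 .
\]
Write $\nu(dt):=dt+\delta_T(dt)$. A \emph{guess} is a bounded measurable function $m:[0,T]\to\R$. Given a guess, the representative firm maximizes
\[
J(\alpha,m):=\E\bigg[\int_{[0,T]}e^{-\rho t}X_tP(X_t,m_t)\,\nu(dt)-\int_0^Te^{-\rho t}c(\alpha_t)\,dt\bigg].
\]
The strength parameter of \cite{DFFF} is kept fixed and absorbed in the price function $P$. We denote the marginal revenue by
\[
f(x,m):=\partial_x\big(xP(x,m)\big).
\]

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] $b\in C^2(\R\times A)$ is concave with bounded first derivatives, and $c\in C^2(A)$ satisfies $c''>0$;
\item[(ii)] $P\in C^2(\R^2)$, $\partial_xf\le0$, $\partial_mf\ge0$, and $f$ grows at most linearly in $x$, locally uniformly in $m$;
\item[(iii)] either $b$ is affine, or $f>0$.
\end{itemize}
\end{assumption}

These conditions imply Assumption 2.2 in \cite{DFFF}. Compared with it, we add the regularity and growth requirements, the strong convexity of $c$, and the strict inequality in (iii).

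For each guess $m$ there is a unique optimal plan $\alpha^m$, with production $X^m$ (Lemma \ref{lem:stab}). The best response map is $\Lambda(m)_t:=\E[X^m_t]$. A mean-field game equilibrium (MFGE) is a fixed point of $\Lambda$.

\subsection{Algorithms}
From an initial guess $m^1=\hat m^1$ one defines
\begin{align*}
&\textbf{Banach iteration:}&& m^{n+1}:=\Lambda(m^n);\\
&\textbf{Fictitious Play:}&& \hat m^{n+1}:=\tfrac n{n+1}\,\hat m^n+\tfrac1{n+1}\,\Lambda(\hat m^n).
\end{align*}

\subsection{Convergence for identical firms}

\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass} hold, let $\sigma=0$, and let $\mu_0$ be a Dirac mass. Then, from every initial guess, each of the two algorithms converges uniformly on $[0,T]$ to a MFGE.
\end{theorem}

The proof uses a planner whose marginal revenue at $x$ is $f(x,x)$. When a firm deviates from the common path, complementarity makes the planner's gain at least as large as the firm's.

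\begin{remark}
The proof only involves the data on a compact interval containing the guess and all feasible paths. It therefore also covers the isoelastic Examples 2.5--2.8 of \cite{DFFF}, for every value of the strength parameter, when $\sigma=0$, $x_0>0$ is deterministic and the guess is bounded away from zero.
\end{remark}

\section{Counterexamples for heterogeneous firms}\label{sec:counter}

All our examples have the form
\begin{equation}\label{standard}
b(x,a)=a+b_0(x),\qquad c(a)=\tfrac12a^2,\qquad P(x,m)=\int_0^1f(\tau x,m)\,d\tau .
\end{equation}
Here $b_0$ is smooth and concave, with bounded first and second derivatives. The function $f$ is smooth, positive, bounded, nonincreasing in $x$ and nondecreasing in $m$. We call such data \emph{standard}. They satisfy Assumption \ref{ass}, and hence the hypotheses of \cite[Theorem 2.18]{DFFF}.

\subsection{Cycles and chaos of the Banach iteration}

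\begin{theorem}\label{thm:chaos}
Suppose that $\sigma>0$ or that $\mu_0$ is not a Dirac mass. For all $T,\rho,\bar a>0$ and every integer $k\ge2$ there are standard data with the following two properties.
\begin{itemize}
\item[(i)] There are distinct continuous paths $m^{(1)},\dots,m^{(k)}$ with $\Lambda(m^{(j)})=m^{(j+1)}$, where $m^{(k+1)}:=m^{(1)}$. Moreover, there is an open interval $I$, containing $\E[x_0]$ and the range of $m^{(k)}$, such that $\Lambda(m)=m^{(1)}$ for every guess $m$ with values in $I$.
\item[(ii)] There are disjoint compact intervals $I_0,I_1$ such that, for every sequence $(i_n)_{n\ge1}$ in $\{0,1\}$, the Banach iterates of some continuous guess satisfy $m^n_T\in I_{i_n}$ for all $n$. If $(i_n)_n$ is periodic, then $(m^n)_n$ can be taken periodic with the same period.
\end{itemize}
\end{theorem}

By (i), a whole interval of constant guesses reaches the cycle in one step. Since $\Lambda$ is continuous, every guess close enough to the cycle reaches it in at most $k$ steps. By (ii), the same game has cycles of all periods.

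Theorems \ref{thm:conv} and \ref{thm:chaos} give the announced characterization.

\begin{corollary}\label{cor}
Fix $T,\rho,\bar a,\sigma$ and $\mu_0$. The following are equivalent:
\begin{enumerate}
\item for all data satisfying Assumption \ref{ass}, the Banach iteration converges from every guess;
\item for all such data, it converges from the constant guess $\E[x_0]$;
\item $\sigma=0$ and $\mu_0$ is a Dirac mass.
\end{enumerate}
\end{corollary}

The mechanism is as follows. The drift has an unstable rest point, which splits the population into growing and shrinking firms. The mean first rises to a peak and then falls. By concavity, a unit of investment compounds faster in a shrinking firm. Hence investment by shrinking firms weighs relatively more on the terminal mean, and investment by growing firms relatively more on the peak. A price that rewards mainly the shrinking firms when the peak is high can thus answer a high peak and a low terminal mean with a low peak and a high terminal mean.

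\begin{remark}\label{rem:strict}
Strict complementarity does not help. If we add $\tau(2+\arctan m)$ to the price in Theorem \ref{thm:chaos}, then $\partial_mf>0$ everywhere. For small $\tau>0$, property (ii) still holds, and the iterates of every guess with values in $I$ visit disjoint neighborhoods of $m^{(1)},\dots,m^{(k)}$ cyclically forever. This is verified at the end of Subsection \ref{app:chaos}.
\end{remark}

\subsection{Non-convergence of the Fictitious Play}

\begin{theorem}\label{thm:fp}
For all $T,\rho>0$ and $\sigma\ge0$ there are a cap $\bar a$, a distribution $\mu_0$ supported on three points, standard data and a continuous initial guess such that the Fictitious Play does not converge pointwise on $[0,T]$.
\end{theorem}

This follows from a more general fact (Lemma \ref{lem:net}). With $N$ initial capacities, $\Lambda$ can reproduce, to any accuracy, any network of $N$ saturating linear units with nonnegative weights.

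\section{Concluding discussion}\label{sec:concl}

In the class considered here, the convergence of the Banach iteration extends to all initial guesses exactly when the firms are identical. For any other population, convergence from constant guesses cannot be deduced from concavity and complementarity alone.

The results have three limits. The examples use a drift that is not affine and a price designed for the purpose, so they do not decide whether the isoelastic benchmarks of \cite{DFFF} with noise converge from every guess. The constructions are perturbative, and we give no lower bound on the amplitude of the oscillations. Finally, we have no analogue of Corollary \ref{cor} for the Fictitious Play. The guess in Theorem \ref{thm:fp} separates two trapping regions, and we do not claim failure on an open set of guesses. Generic convergence of cooperative flows \cite{Hirsch} suggests that such a failure should not be expected.

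\appendix
\section{Proofs}\label{app}

We write $\|\cdot\|$ for the supremum norm and $\E_r$ for $\E[\,\cdot\,|\mathcal F_r]$. The positive constant $C$ may change from line to line.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:stab}
Under Assumption \ref{ass}, $J(\cdot,m)$ has a unique maximizer $\alpha^m$ for each guess $m$, and
\begin{equation}\label{growth}
\E\big[\|X^\alpha-X^m\|^2\big]\le C\big(J(\alpha^m,m)-J(\alpha,m)\big),\qquad\alpha\in\mathcal A,
\end{equation}
where $C$ depends only on $b,c,\rho,T$. The map $\Lambda$ is continuous for the supremum norm.
\end{lemma}

\begin{proof}
The map $\alpha\mapsto X^\alpha$ is affine if $b$ is affine. In general it is concave, by comparison for the ordinary differential equation solved by $X-\sigma W$. By (ii) and (iii) in Assumption \ref{ass}, the revenue is concave in $\alpha$. Thus $J(\cdot,m)$ is continuous and strongly concave on the closed convex subset $\mathcal A$ of $L^2$. It has a unique maximizer, and
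\[
J(\alpha^m,m)-J(\alpha,m)\ge C^{-1}\E\int_0^T|\alpha_t-\alpha_t^m|^2dt .
\]
Gronwall's lemma gives \eqref{growth}.

All the $\|X^\alpha\|$ are dominated by one square integrable variable. So, if $m^n\to m$ uniformly, then $J(\cdot,m^n)\to J(\cdot,m)$ uniformly on $\mathcal A$. Continuity follows from \eqref{growth} with $\alpha=\alpha^{m^n}$.
\end{proof}

For standard data, the $L^2$-gradient of $J(\cdot,m)$ at $\alpha$ is $e^{-\rho r}(p_r-\alpha_r)$, where
\begin{equation}\label{adjoint}
p_r:=\E_r\bigg[\int_{[r,T]}\exp\Big(\int_r^s\big(b_0'(X^\alpha_u)-\rho\big)du\Big)f(X^\alpha_s,m_s)\,\nu(ds)\bigg].
\end{equation}
In our examples we will always have
\begin{equation}\label{cap}
(1+T)e^{T\|b_0'\|}\|f\|\le\bar a .
\end{equation}
Then $0\le p\le\bar a$ and, by concavity, $\alpha$ is optimal if and only if $\alpha=p$.

\subsection{Proof of Theorem \ref{thm:conv}}

Optimal plans are now deterministic. Let $\mathcal K$ be the convex hull of the pairs $(X^\alpha,\alpha)$ with $\alpha$ deterministic. For $z=(x,\alpha)\in\mathcal K$ we have $\dot x\le b(x,\alpha)$, with equality if $b$ is affine. The paths $x$ are uniformly bounded and uniformly Lipschitz. Fix a compact interval containing their ranges and that of $m^1$. All guesses below take values in this interval, on which the constants may depend.

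For $z\in\mathcal K$ put
\[
J(z;m):=\int_{[0,T]}e^{-\rho t}x_tP(x_t,m_t)\,\nu(dt)-\int_0^Te^{-\rho t}c(\alpha_t)\,dt ,
\]
which is concave in $z$. Define $\Pi(z)$ by the same formula, with $\int_{x_0}^{x_t}f(u,u)\,du$ in place of $x_tP(x_t,m_t)$. Write $z[m]:=(X^m,\alpha^m)$.

\smallskip\noindent\emph{Step 1: three estimates.}
For $z=(x,\alpha)$ and $\tilde z=(\tilde x,\tilde\alpha)$ in $\mathcal K$ we have
\begin{equation}\label{planner}
\Pi(\tilde z)-\Pi(z)=J(\tilde z;m)-J(z;m)+D,
\end{equation}
where
\[
D:=\int_{[0,T]}e^{-\rho t}\int_{x_t}^{\tilde x_t}\big(f(u,u)-f(u,m_t)\big)\,du\,\nu(dt).
\]
Clearly $|D|\le C(\|x-m\|^2+\|\tilde x-m\|^2)$. Since $\partial_mf\ge0$, we also have $D\ge0$ when $m=x$, whichever of $x_t$ and $\tilde x_t$ is larger.

Next,
\begin{equation}\label{gap}
\|X^m-x\|^2\le C\big(J(z[m];m)-J(z;m)\big),\qquad z\in\mathcal K .
\end{equation}
For affine $b$ this is \eqref{growth}. Otherwise $d:=X^\alpha-x$ satisfies $d_0=0$ and $\dot d\ge-C|d|$, so $d\ge0$ and $\|d\|\le Cd_T$. As $f>0$ and $d$ is bounded,
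\[
\|d\|^2\le Cd_T\le C\big(J((X^\alpha,\alpha);m)-J(z;m)\big).
\]
Together with \eqref{growth}, this gives \eqref{gap}.

Finally, every MFGE $e$ and every guess $m$ satisfy
\begin{equation}\label{shoot}
\|e-X^m\|\le C\big(|e_T-X^m_T|+\|X^m-m\|\big).
\end{equation}
To see this, let $\hat a(x,p)$ be the maximizer of $a\mapsto b(x,a)p-c(a)$ on $A$. By strong concavity, $\hat a$ is locally Lipschitz on $\R\times[0,\infty)$, and on $\R^2$ if $b$ is affine. By Pontryagin's principle, $x=X^m$ and its costate $p$ solve
\[
\dot x=b(x,\hat a(x,p)),\quad -\dot p=\big(\partial_xb(x,\hat a(x,p))-\rho\big)p+f(x,m),\quad p_T=f(x_T,m_T).
\]
The costate is bounded, and it is nonnegative if $f>0$. The equilibrium $e$ and its costate solve the same system with $f(x,x)$ in place of $f(x,m)$. Along $X^m$, this replacement causes an error of at most $C\|X^m-m\|$. Gronwall's lemma, applied backward from $T$, gives \eqref{shoot}. In particular, a MFGE is determined by its terminal value.

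\smallskip\noindent\emph{Step 2: a Lyapunov function.}
Denote the $n$-th iterate of either algorithm by $m^n$. Put $(h_n,\eps_n):=(1,0)$ for the Banach iteration and $(h_n,\eps_n):=(1/n,1/n)$ for the Fictitious Play. Define $z^n=(x^n,\alpha^n)\in\mathcal K$, $n\ge2$, by
\[
z^2:=z[m^1],\qquad z^{n+1}:=z^n+h_n\big(z[m^n]-z^n\big).
\]
In the first case $m^n=x^n$, and in the second $m^n=\frac1nm^1+\frac{n-1}nx^n$. In both cases $\|m^n-x^n\|\le C\eps_n$ and $\eps_n^2-\eps_{n+1}^2\ge h_n\eps_n^2$. Set
\[
r_n:=\|\Lambda(m^n)-x^n\|,\qquad g_n:=J(z[m^n];m^n)-J(z^n;m^n).
\]
Then $\|x^{n+1}-x^n\|=h_nr_n$, and $r_n^2\le Cg_n$ by \eqref{gap}. We use in turn \eqref{planner} with $m=x^n$, concavity, the Lipschitz continuity of $f$ in $m$, and Young's inequality:
\begin{align*}
\Pi(z^{n+1})-\Pi(z^n)&\ge J(z^{n+1};x^n)-J(z^n;x^n)\ge h_n\big(J(z[m^n];x^n)-J(z^n;x^n)\big)\\
&\ge h_n(g_n-C\eps_nr_n)\ge h_n\big(\tfrac12g_n-C\eps_n^2\big).
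\end{align*}
Hence, for a large constant $K$, the bounded sequence $V_n:=\Pi(z^n)-K\eps_n^2$ satisfies
\begin{equation}\label{ascent}
V_{n+1}-V_n\ge\tfrac12h_n(g_n+\eps_n^2).
\end{equation}
So $V_n$ increases to a limit $V^*$, and $\sum_nh_nr_n^2<\infty$. In particular $h_nr_n\to0$.

\smallskip\noindent\emph{Step 3: cluster points.}
The sequence $(x^n)_n$ is relatively compact in $C([0,T])$. Let $e$ be a cluster point, and suppose that $\Lambda(e)\ne e$. Then there is a ball $B$ around $e$ such that $r_n$ is bounded away from zero for the large $n$ with $x^n\in B$. Thus both $h_n$ and $h_nr_n$ are summable over these $n$. The summability of $h_nr_n$ shows that the sequence eventually stays in $B$. That of $h_n$ then contradicts $\sum_nh_n=\infty$. So $e$ is a MFGE.

By \eqref{planner} and \eqref{gap} with $m=e$, we have $\Pi(z^n)-\Pi(z[e])\le C\|x^n-e\|^2$. Therefore $V^*\le\Pi(z[e])$.

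\smallskip\noindent\emph{Step 4: convergence.}
Let $\ell_-:=\liminf_nx^n_T$ and $\ell_+:=\limsup_nx^n_T$. Since a MFGE is determined by its terminal value, it suffices to show that $\ell_-=\ell_+$. Suppose not. The steps tend to zero, so every point of $[\ell_-,\ell_+]$ is the terminal value of a cluster point.

Take $n$ with $x^n_T\in[\ell_-,\ell_+]$, and a cluster point $e$ with $e_T=x_T^n$. By \eqref{shoot}, $\|e-m^n\|\le C(r_n+\eps_n)$. By Step 3, \eqref{planner} and \eqref{gap},
\begin{align*}
\Delta_n:=V^*-V_n&\le\Pi(z[e])-\Pi(z^n)+K\eps_n^2\\
&\le J(z[e];m^n)-J(z^n;m^n)+C(r_n^2+\eps_n^2)\le C(g_n+\eps_n^2).
\end{align*}
If $\Delta_n>0$, this and \eqref{ascent} give
\[
\sqrt{\Delta_n}-\sqrt{\Delta_{n+1}}\ge\frac{\Delta_n-\Delta_{n+1}}{2\sqrt{\Delta_n}}\ge C^{-1}h_n\sqrt{g_n}\ge C^{-1}|x^{n+1}_T-x^n_T|.
\]
If $\Delta_n=0$, then $x^{n+1}=x^n$ by \eqref{ascent}. As $(\Delta_n)_n$ is nonincreasing, the steps of $(x^n_T)_n$ that start in $[\ell_-,\ell_+]$ have finite total length. This is impossible, because the sequence crosses the middle third of that interval infinitely often with vanishing steps. \qed

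\subsection{Proof of Theorem \ref{thm:chaos}}\label{app:chaos}

We first choose the drift. We then reduce $\Lambda$ to a planar map, and finally choose that map.

\subsubsection{The drift}
Fix a smooth nonincreasing function $\omega$ with $\omega=1$ on $(-\infty,-1]$ and $\omega=0$ on $[0,\infty)$. Put $\beta(z):=\int_0^z\omega(u)\,du$. Then
\begin{equation}\label{beta}
\beta\le0,\qquad|\beta(z)-\min\{z,0\}|\le1,\qquad|z\omega(z)-\beta(z)|\le1 .
\end{equation}
For parameters $\kappa>0$ and $x_*\in\R$, let
\[
b_0(x):=\kappa(x-x_*)+\beta(x-x_*).
\]
Let $X^\circ$ be the production without investment, and set $m^\circ_t:=\E[X^\circ_t]$ and $Z:=X^\circ-x_*$. With $G_{r,t}:=\exp\int_r^t(\kappa+\omega(Z_u))\,du$, define for bounded Lipschitz $\chi$
\[
K_\chi(t,s):=\int_0^{t\wedge s}e^{-\rho(s-r)}\,\E\Big[\E_r[G_{r,t}]\;\E_r[G_{r,s}\chi(Z_s)]\Big]dr .
\]
This kernel is continuous, and it is Lipschitz in $t$ uniformly in $s$. It will describe the response of the mean at time $t$ to a small marginal revenue $\chi$ paid at time $s$.

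\begin{lemma}\label{lem:drift}
If $\sigma>0$ or $\mu_0$ is not a Dirac mass, then $\kappa$ and $x_*$ can be chosen so that the following hold.
\begin{enumerate}
\item The function $m^\circ$ is $C^2$ and attains its minimum only at $T$. It attains its maximum only at one point $t_1\in(0,T)$, and $\ddot m^\circ_{t_1}<0$.
\item Write $\pi u:=(u_{t_1},u_T)$. The vectors $\pi K_\omega(\cdot,T)$ and $\pi K_1(\cdot,T)$ form a basis of $\R^2$, in which $\pi K_{\omega+e^{-T}}(\cdot,t_1)$ has positive coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
All limits are taken as $\kappa\to\infty$. Put
\[
\zeta:=x_0-x_*+\sigma\int_0^Te^{-\kappa r}dW_r,\qquad q_r:=\mathbb P(\zeta<0\,|\,\mathcal F_r).
\]

\noindent\emph{Step 1: choice of $x_*$.}
If $\mu_0$ is not a Dirac mass, take $x_*$ slightly below $\E[x_0]$ and not an atom of $\mu_0$. Set $\lambda:=1$ and $\bar\zeta:=x_0-x_*$. If $\mu_0$ is a Dirac mass, set $\lambda:=\sigma/\sqrt{2\kappa}$, $x_*:=x_0-\lambda\bar z$ and $\bar\zeta:=\bar z+\mathcal N$, where $\mathcal N$ is standard normal and $\bar z>0$ is small and fixed.

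In both cases $\zeta/\lambda$ is bounded in $L^2$ and converges in law to $\bar\zeta$, which has no atom at $0$. Its mean is positive and small, so we may assume that $M_\pm:=\E[\bar\zeta^\pm]$ are positive and
\[
t_*:=\log(M_+/M_-)\in(0,T).
\]
For each $\tau>0$, the variable $q_{\tau/\kappa}$ converges in law to a nonconstant variable $Q_\tau$. In the first case $Q_\tau=\mathbf 1_{\{x_0<x_*\}}$. In the second, $Q_\tau$ is the standard normal distribution function evaluated at $-e^\tau(\bar z+\sqrt{1-e^{-2\tau}}\,\mathcal N)$. Let $Q$ have the law $\int_0^\infty2e^{-2\tau}\,\mathrm{Law}(Q_\tau)\,d\tau$. Then $\mathrm{Var}(Q)>0$.

\smallskip\noindent\emph{Step 2: the population splits.}
The processes $Y_t:=e^{-\kappa t}Z_t$ and $\bar Y_t:=\zeta^+-e^t\zeta^-$ satisfy
\[
Y_t=\zeta-\sigma\int_t^Te^{-\kappa r}dW_r+\int_0^te^{-\kappa r}\beta(e^{\kappa r}Y_r)\,dr,\qquad \bar Y_t=\zeta+\int_0^t\min\{\bar Y_r,0\}\,dr .
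\]
By \eqref{beta} and Gronwall's lemma,
\begin{equation}\label{split}
\E|Y_t-\bar Y_t|\le C\lambda\big(e^{-\kappa t}+\kappa^{-1/2}\big).
\end{equation}
Recall that $\bar\zeta$ has no atom at $0$, and note that $\lambda e^{\kappa t}\to\infty$ for $t>0$. Hence
\begin{equation}\label{types}
\omega(Z_t)-\mathbf 1_{\{\zeta<0\}}\to0\quad\text{in $L^1$, locally uniformly in }t\in(0,T].
\end{equation}

\noindent\emph{Step 3: proof of (1).}
Write $m_t^\circ=x_*+\lambda e^{\kappa t}M(t)$, where $M(t):=\E[Y_t]/\lambda$. It\^o's formula gives
\begin{align*}
M'(t)&=\lambda^{-1}e^{-\kappa t}\,\E[\beta(Z_t)]\le0,\\
M''(t)&=\lambda^{-1}e^{-\kappa t}\,\E\big[\kappa\big(Z_t\omega(Z_t)-\beta(Z_t)\big)+\omega(Z_t)\beta(Z_t)+\tfrac{\sigma^2}2\omega'(Z_t)\big].
\end{align*}
By \eqref{split}, $M$ is bounded on $[0,T]$ uniformly in $\kappa$. On $[t_*/2,T]$, by \eqref{beta} and \eqref{split}, we have $M\to M_+-M_-e^t$ and $M'\to-M_-e^t$ uniformly, while $M''$ stays bounded. So, for large $\kappa$, the function $\kappa M+M'$ has a negative derivative on this interval, and a unique zero $t_1$ there. Moreover $t_1\to t_*$.

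Since $\dot m^\circ=\lambda e^{\kappa t}(\kappa M+M')$, the function $m^\circ$ increases strictly on $[t_*/2,t_1]$ and decreases strictly on $[t_1,T]$. Also $\ddot m^\circ_{t_1}<0$ and $m^\circ_T<x_*$. For $t\le t_*/2$ we have $0<M(t)\le C$, so $x_*<m^\circ_t<m^\circ_{3t_*/4}$ for large $\kappa$. This proves (1).

\smallskip\noindent\emph{Step 4: proof of (2).}
Let $\chi=\chi_+(1-\omega)+\chi_-\omega$ with constants $\chi_\pm$. Let $t,s\in\{t_1,T\}$, with limits $\bar t,\bar s\in\{t_*,T\}$. Substitute $r=\tau/\kappa$ in the definition of $K_\chi$. By \eqref{types} and dominated convergence,
\begin{equation}\label{kernel}
2\kappa e^{-\kappa(t+s)+\rho s}K_\chi(t,s)\to\E\Big[\big(1-Q+e^{\bar t}Q\big)\big(\chi_+(1-Q)+\chi_-e^{\bar s}Q\big)\Big].
\end{equation}
As a vector indexed by $\bar t$, the limit equals
\[
\begin{pmatrix}1&e^{t_*}\\1&e^T\end{pmatrix}
\begin{pmatrix}\E[(1-Q)^2]&\E[Q(1-Q)]\\ \E[Q(1-Q)]&\E[Q^2]\end{pmatrix}
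\begin{pmatrix}\chi_+\\ \chi_-e^{\bar s}\end{pmatrix}.
\]
Both matrices are invertible, the second having determinant $\mathrm{Var}(Q)$. For the three vectors in (2), the last factor is, respectively,
\[
(0,e^T),\qquad(1,e^T),\qquad\big(e^{-T},(1+e^{-T})e^{t_*}\big).
\]
The first two form a basis, in which the third has positive coordinates. This property is open. It is also unaffected by the positive scalings of vectors and coordinates in \eqref{kernel}. So (2) holds for large $\kappa$.
\end{proof}

From now on $\kappa$ and $x_*$ are fixed. Put $\chi_0:=\omega+e^{-T}$. By the lemma, there are a positive multiple $\chi_1$ of $\omega$ and a positive constant $\chi_2$ such that
\[
\phi_0:=K_{\chi_0}(\cdot,t_1),\qquad\phi_1:=K_{\chi_1}(\cdot,T),\qquad\phi_2:=K_{\chi_2}(\cdot,T)
\]
satisfy $\pi\phi_0=\pi\phi_1+\pi\phi_2$, and $\pi\phi_1,\pi\phi_2$ form a basis. The entries of $(a_1,a_2):=\pi\phi_0$ are positive.

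\subsubsection{Reduction to the plane}
Let $F_0,F_1,F_2:\R\to[0,\infty)$ be smooth, bounded and nondecreasing. Assume that $F_0=0$ on $(-\infty,0]$, that $F_1$ and $F_2$ are constant on $[0,\infty)$, and that $F_2>0$. Given a Lipschitz path $w$ and $\eps>0$, put $\bar m:=m^\circ+\eps w$ and
\begin{equation}\label{price}
f(x,m):=\sqrt\eps\,\chi_0(x-x_*)F_0\Big(\frac{m-\bar m_{t_1}}\eps\Big)+\eps\sum_{j=1}^2\chi_j(x-x_*)F_j\Big(\frac{m-\bar m_T}\eps\Big).
\end{equation}
These data are standard, and \eqref{cap} holds for small $\eps$. Define the rescaled best response by $\Lambda(\bar m+\eps u)=\bar m+\eps\Lambda_\eps(u)$. With $\gamma:=-\ddot m^\circ_{t_1}/2>0$, set
\[
\tilde F(y):=\int_\R F_0(y-\gamma\tau^2)\,d\tau,\qquad\phi_*:=\sum_{j=1}^2F_j(0)\int_0^TK_{\chi_j}(\cdot,s)\,ds .
\]
Let $\|u\|_{\rm Lip}$ be the sum of $\|u\|$ and the Lipschitz constant of $u$.

\begin{lemma}\label{lem:red}
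As $\eps\to0$, uniformly for $u$ in compact subsets of $C([0,T])$,
\[
\Lambda_\eps(u)\to\tilde F(u_{t_1})\phi_0+F_1(u_T)\phi_1+F_2(u_T)\phi_2+\phi_*-w\quad\text{in }C([0,T]),
\]
and $\|\Lambda_\eps(u)\|_{\rm Lip}\le C(1+\tilde F(u_{t_1}))+o(1)$. Here $C$ does not depend on the compact set.
\end{lemma}

\begin{proof}
It suffices to consider $u^\eps\to u$ along a sequence $\eps\to0$. For $m=\bar m+\eps u^\eps$, formula \eqref{price} reads
\[
f(x,m_s)\,\nu(ds)=\eps\sum_{j=0}^2\chi_j(x-x_*)\,\theta_j^\eps(ds),
\]
where
\begin{align*}
\theta^\eps_0(ds)&:=\eps^{-1/2}F_0\big(u^\eps_s+w_s-w_{t_1}+(m^\circ_s-m^\circ_{t_1})/\eps\big)\,\nu(ds),\\
\theta^\eps_j(ds)&:=F_j\big(u^\eps_s+w_s-w_T+(m^\circ_s-m^\circ_T)/\eps\big)\,\nu(ds),\qquad j=1,2.
\end{align*}
By Lemma \ref{lem:drift}(1), $\theta_0^\eps$ is supported within $O(\sqrt\eps)$ of $t_1$. The substitution $s=t_1+\sqrt\eps\,\tau$ shows that it converges weakly to $\tilde F(u_{t_1})\delta_{t_1}$. Since $m^\circ_s>m^\circ_T$ for $s<T$, the other two measures converge weakly to $F_j(0)\,ds+F_j(u_T)\delta_T$.

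Let $\Theta$ be the sum of the three total masses. By \eqref{adjoint} we have $0\le\alpha^m\le C\eps\Theta$. Gronwall's lemma then gives $\|X^m-X^\circ\|_{\rm Lip}\le C\eps\Theta$ almost surely, which proves the second claim.

Since $b_0'$ and the $\chi_j$ are Lipschitz, it also follows that
\begin{align*}
\alpha^m_r&=\eps\sum_{j=0}^2\int_{[r,T]}e^{-\rho(s-r)}\E_r[G_{r,s}\chi_j(Z_s)]\,\theta^\eps_j(ds)+O(\eps^2),\\
X^m_t-X^\circ_t&=\int_0^tG_{r,t}\,\alpha^m_r\,dr+O(\eps^2),
\end{align*}
with deterministic bounds on the errors. Taking expectations,
\[
\Lambda_\eps(u^\eps)+w=\sum_{j=0}^2\int_{[0,T]}K_{\chi_j}(\cdot,s)\,\theta_j^\eps(ds)+O(\eps).
\]
The first claim follows, because the kernels are uniformly continuous.
\end{proof}

\subsubsection{Choice of the planar map}
Let $S_0:=[k,k+1]$ and $S_1:=[k+2,k+3]$. Choose a Lipschitz function $g:\R\to\R$ such that
\begin{itemize}
\item $g=1$ on $(-\infty,0]$, $g(j)=j+1$ for integers $1\le j\le k-2$, and $g(k-1)=-1$;
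\item $g$ maps each of $S_0$ and $S_1$ affinely onto $[k-3,k+6]$.
\end{itemize}
Write $(1,-1)=\gamma_1\pi\phi_1+\gamma_2\pi\phi_2$. Take $L\ge\max_j|\gamma_j|\,\mathrm{Lip}(g)$ with $L(a_1+a_2)\ge4$. The functions
\[
\varphi_j(y):=-L(-y)^++\gamma_j\,g(-y),\qquad j=1,2,
\]
are then nondecreasing, and they are constant on $[0,\infty)$. Define
\begin{equation}\label{Psi}
\begin{aligned}
\Psi(y_1,y_2)&:=Ly_1^+\,\pi\phi_0+\varphi_1(y_2)\,\pi\phi_1+\varphi_2(y_2)\,\pi\phi_2\\
&\phantom{:}=L\big(y_1^+-(-y_2)^+\big)(a_1,a_2)+g(-y_2)\,(1,-1).
\end{aligned}
\end{equation}

We realize $\Psi$ on the square $B:=[-k-4,k+4]^2$. The integral $\int_\R\sqrt{(y-\gamma\tau^2)^+}\,d\tau$ is a positive multiple of $y^+$. So a suitable multiple $F_0$ of $\sqrt{\min\{y^+,k+4\}}$ gives $\tilde F(y)=Ly^+$ for $y\le k+4$. For $j=1,2$ let $F_j(y):=\varphi_j(\max\{y,-k-4\})+C_j$, with constants $C_j$ such that $F_j\ge1$. Shift and mollify these three functions so that they meet the requirements stated before \eqref{price}. This changes $\tilde F,F_1,F_2$ on $[-k-4,k+4]$ by as little as we wish. Finally, set $w:=\phi_*+C_1\phi_1+C_2\phi_2$.

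Lemma \ref{lem:red} now has the following consequence. For each $\eta>0$ we can fix the $F_j$ and a constant $C_*$ such that, for every compact set $\mathcal U\subset\pi^{-1}(B)$ and all sufficiently small $\eps$,
\begin{equation}\label{approx}
|\pi\Lambda_\eps(u)-\Psi(\pi u)|_\infty<\eta,\qquad\|\Lambda_\eps(u)\|_{\rm Lip}\le C_*-1,\qquad u\in\mathcal U .
\end{equation}

By \eqref{Psi}, $\Psi(s,-s)=(g(s),-g(s))$. Hence $\Psi$ has the cycle
\begin{equation}\label{cycle}
(-1,1)\mapsto(1,-1)\mapsto\dots\mapsto(k-1,1-k)\mapsto(-1,1).
\end{equation}
Fix $\eta\le1/4$ so small that $k$ iterations of $\Psi$ from $(-1,1)$, each with an error of at most $\eta$, follow \eqref{cycle} within $1/4$.

Use the coordinates $s:=-y_2$ and $d:=y_1+y_2$, and define $R_i:=\{s\in S_i,\ |d|\le1\}\subset B$ for $i=0,1$. Let $\iota y$ be the affine function of time with $\pi\iota y=y$. Put
\[
\mathcal B:=\{u:\|u\|_{\rm Lip}\le C_*\},\qquad\mathcal R_i:=\iota R_i+(\id-\iota\pi)\mathcal B .
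\]
These sets are compact and convex. We apply \eqref{approx} with
\[
\mathcal U:=\big(\mathcal B\cap\pi^{-1}(B)\big)\cup\mathcal R_0\cup\mathcal R_1\cup\{\iota(-1,1)\}.
\]

\subsubsection{Proof of Claim (i)}
Let $I:=(\bar m_T,\bar m_{t_1})$. By \eqref{price}, $f(x,m)$ does not depend on $m\in I$. So $\Lambda$ takes a single value $m^{(1)}$ on the guesses with values in $I$. For small $\eps$, the interval $I$ contains $m^\circ_0=\E[x_0]$.

For small $\eps$, it also contains the range of $\bar m+\eps u$ whenever $u\in\mathcal U$ and $|\pi u-(-1,1)|_\infty\le1/4$. Indeed,
\[
\bar m_t+\eps u_t-\bar m_{t_1}=(m_t^\circ-m_{t_1}^\circ)+\eps(u_t+w_t-w_{t_1}).
\]
The first term is nonpositive. On a fixed neighborhood of $t_1$ the second is negative, by equicontinuity. Outside that neighborhood the first term is bounded away from zero and the second is $O(\eps)$. The lower bound is proved in the same way at $T$.

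Put $u^0:=\iota(-1,1)$ and $u^j:=\Lambda_\eps(u^{j-1})$. By induction, using \eqref{approx} and the choice of $\eta$, the paths $u^1,\dots,u^k$ lie in $\mathcal U$ and their projections follow \eqref{cycle} within $1/4$. Both $\bar m+\eps u^0$ and $\bar m+\eps u^k$ take values in $I$, so both are mapped to $m^{(1)}=\bar m+\eps u^1$. The paths $m^{(j)}:=\bar m+\eps u^j$, $1\le j\le k$, therefore form a cycle. Their terminal values are distinct.

\subsubsection{Proof of Claim (ii)}
On $R_i$ the map $\Psi$ is affine, and it reads
\[
(s,d)\mapsto\big(g(s)-La_2d,\ L(a_1+a_2)d\big).
\]
Its image contains $R:=\{k-\frac12\le s\le k+\frac72,\ |d|\le2\}$. Indeed, a target in $R$ determines $d$, with $|d|\le1/2$ and $|La_2d|\le2$, and the required value of $g(s)$ then lies in $[k-3,k+6]$. Let $\psi_i:R\to R_i$ be the affine inverse. Note that $R$ contains the $\eta$-neighborhood of $R_0\cup R_1$.

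Extend $(i_n)_n$ to $n\in\mathbb Z$, periodically if it is periodic, and write $E:=\pi\Lambda_\eps-\Psi\pi$. On the compact convex set $\prod_{n\in\mathbb Z}\mathcal R_{i_n}$ consider the continuous map
\[
(u^n)_n\mapsto\Big(\iota\psi_{i_n}\big(\pi u^{n+1}-E(u^n)\big)+(\id-\iota\pi)\Lambda_\eps(u^{n-1})\Big)_n .
\]
By \eqref{approx}, it maps this set into itself. By the Schauder--Tychonoff theorem it has a fixed point. In the periodic case we apply the theorem on the invariant subset of sequences with the same period.

At a fixed point, $\Psi(\pi u^n)=\pi u^{n+1}-E(u^n)$, that is, $\pi u^{n+1}=\pi\Lambda_\eps(u^n)$. Also $(\id-\iota\pi)u^{n+1}=(\id-\iota\pi)\Lambda_\eps(u^n)$. Hence $u^{n+1}=\Lambda_\eps(u^n)$, and the paths $m^n:=\bar m+\eps u^n$ are Banach iterates. They satisfy $m^n_T\in I_{i_n}$, where $I_i:=\bar m_T-\eps S_i$. \qed

\subsubsection{Proof of Remark \ref{rem:strict}}
Keep $\eps$ fixed. The added term changes $J$ by $O(\tau)$, uniformly in $\alpha$ and $m$. By \eqref{growth}, it changes $\Lambda$ uniformly by $O(\sqrt\tau)$. It adds $O(\tau/\eps)$ to the mass $\Theta$ in the proof of Lemma \ref{lem:red}. So, for small $\tau$, \eqref{approx} persists with $C_*$ in place of $C_*-1$, which is all that the proof of (ii) needs.

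Since $\Lambda$ is continuous, the first $k$ perturbed iterates of any guess with values in $I$ are uniformly close to $m^{(1)},\dots,m^{(k)}$. The last of them again takes values in $I$, and the argument repeats. \qed

\subsection{Proof of Theorem \ref{thm:fp}}

Let $\mathrm{sat}$ denote the coordinatewise projection onto $[-1,1]$, and let $|\cdot|$ be the Euclidean norm.

\begin{lemma}\label{lem:net}
Let $T,\rho,\eta>0$ and $\sigma\ge0$, and let $\Gamma$ be an $N\times N$ matrix with nonnegative entries. There are a cap $\bar a$, a distribution $\mu_0$ supported on $N$ points, standard data, a convex set $\mathcal C\subset C([0,T])$, and affine maps
\[
\iota:[-2,2]^N\to\mathcal C,\qquad v:\mathcal C\to[-2,2]^N,
\]
such that $v\circ\iota=\id$, the vector $v(m)$ depends only on the values of $m$ at $N$ fixed times, and
\[
\Lambda(m)\in\mathcal C,\qquad|v(\Lambda(m))-\mathrm{sat}(\Gamma v(m))|\le\eta\qquad\text{for all }m\in\mathcal C .
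\]
\end{lemma}

\begin{proof}
Assume $\eta<1$ and put $\eta':=\eta/(8N)$. In Steps 1--3 we take $\sigma=0$.

\smallskip\noindent\emph{Step 1: encoding the matrix.}
For $\delta\in(0,1)$ put $w_j:=\delta^{j^2-2(N+1)j}$ and $\tau_l:=\delta^{2(N+1-l)}\in(0,1)$, where $1\le j,l\le N$. Then
\[
\frac{w_j\tau_l^j}{w_l\tau_l^l}=\delta^{(j-l)^2}.
\]
Take $\delta$ small, and mollify the measure with masses $\Gamma_{il}/(w_l\tau_l^l)$ at the points $\tau_l$. This gives nonnegative functions $\varrho_i\in C_c^\infty(0,1)$ for which $w_j\int_0^1\tau^j\varrho_i(\tau)\,d\tau$ is as close to $\Gamma_{ij}$ as we wish.

Let $F_i$ be the smooth bounded nondecreasing function that vanishes on $(-\infty,-\sum_jw_j]$, is constant on $[0,\infty)$, and satisfies
\[
\tau^{i-1}F_i'\Big(-\sum_jw_j\tau^j\Big)=\varrho_i(\tau),\qquad0<\tau<1 .
\]
For $y\in[-2,2]^N$ define
\[
\mathcal I_i(y):=\int_0^1\tau^{i-1}F_i\Big(\sum_jw_j(\eps y_j-1)\tau^j\Big)d\tau .
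\]
By Taylor's formula, we can fix $\delta$, the $\varrho_i$ and then $\eps\in(0,1/4)$ so that
\[
\big|\eps^{-1}(\mathcal I_i(y)-\mathcal I_i(0))-(\Gamma y)_i\big|\le\eta',\qquad y\in[-2,2]^N .
\]
We also take $\eps$ so small that $F_i$ vanishes on a neighborhood of all the numbers $\sum_jw_j(\eps y_j-1)$.

Choose a smooth $H:\R\to\R$ with $0<H'\le1$ and with $H'=1$ outside a compact set. We require that $|H-\mathrm{sat}|\le\eta'$ at all points within distance $1$ of some $(\Gamma y)_i$. Put
\[
g_i(z):=\ell_i+z-\mathcal I_i(0)-\eps H^{-1}\big((z+1)/\eps\big).
\]
This function is smooth, bounded and nonincreasing. Choose the constant $\ell_i>0$ so that $g_i\ge1$.

\smallskip\noindent\emph{Step 2: $N$ separate firms.}
For large $\kappa\ge\rho$, set
\[
s_i:=i\kappa,\qquad\gamma_i:=(2s_i-\rho)e^{-(2s_i-\rho)T},\qquad f_i(z,m):=g_i(z)+\kappa F_i(m).
\]
Consider a firm with drift $a+s_iz$, quadratic cost, marginal revenue $\gamma_if_i$, initial state $-\ell_ie^{-s_iT}$ and a large cap. Inserting \eqref{adjoint} in the state equation, we see that its optimal state $Z^i$ satisfies
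\begin{equation}\label{integral}
Z^i_t=e^{-s_i(T-t)}\bigg[-\ell_i+\int_{[0,T]}\big(1-e^{-(2s_i-\rho)(t\wedge r)}\big)e^{-(s_i-\rho)(T-r)}f_i(Z^i_r,m_r)\,\nu(dr)\bigg].
\end{equation}
The bracket differs from its value at $t=T$ by at most $C\kappa e^{-(2s_i-\rho)t}$. Hence
\begin{equation}\label{expo}
|Z^i_t-Z^i_Te^{-s_i(T-t)}|\le C\kappa e^{-\kappa T}.
\end{equation}

Define $\iota(y)_t:=\sum_jw_j(\eps y_j-1)e^{-s_j(T-t)}$. Let $v(m)$ be the unique $y\in\R^N$ for which $\iota(y)$ agrees with $m$ at the times $T-l/\kappa$, $l=1,\dots,N$. The corresponding Vandermonde system does not depend on $\kappa$. Put
\[
\mathcal C:=\{m\in C([0,T]):\ v(m)\in[-2,2]^N,\ \|m-\iota(v(m))\|\le1/\kappa\}.
\]
For $m\in\mathcal C$ and large $\kappa$ we have $F_i(m_T)=0$. Take $t=T$ in \eqref{integral} and substitute $\tau=e^{-\kappa(T-r)}$. As $\kappa\to\infty$, uniformly in $m\in\mathcal C$,
\[
Z^i_T=-\ell_i+g_i(Z^i_T)+\mathcal I_i(v(m))+o(1).
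\]
Writing $Z^i_T=\eps y_i'-1$, this becomes
\[
y_i'=H\Big(\eps^{-1}\big(\mathcal I_i(v(m))-\mathcal I_i(0)\big)+o(1)\Big).
\]
So $|y'-\mathrm{sat}(\Gamma v(m))|_\infty\le3\eta'$ for large $\kappa$. By \eqref{expo}, the path $m':=\sum_iw_iZ^i$ is within $C\kappa e^{-\kappa T}$ of $\iota(y')$. We fix $\kappa$ so large that, for all $m\in\mathcal C$,
\begin{equation}\label{margin}
|v(m')-\mathrm{sat}(\Gamma v(m))|\le\eta/2,\qquad\|m'-\iota(v(m'))\|\le1/(2\kappa).
\end{equation}
Since $f_i>0$ and $Z_T^i<-1/2$, formula \eqref{integral} also gives $-\ell_i\le Z^i_t\le-\frac12e^{-s_iT}$. So all the $Z^i$ stay in one compact interval $K\subset(-\infty,0)$, independent of $m\in\mathcal C$.

\smallskip\noindent\emph{Step 3: one population.}
Choose positive numbers $\lambda_1,\dots,\lambda_N$ that increase so fast that, for $i<N$, the interval $s_{i+1}\lambda_{i+1}K$ lies strictly to the left of $s_i\lambda_iK$, and
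\begin{equation}\label{ordered}
\inf\lambda_{i+1}\gamma_{i+1}f_{i+1}\ge\sup\lambda_i\gamma_if_i .
\end{equation}
Let $\varsigma:\R\to[s_1,s_N]$ be smooth, nonincreasing and equal to $s_i$ on $s_i\lambda_iK$. The solution of $b_0'=\varsigma(b_0)$, $b_0(0)=0$, is a concave increasing bijection of $\R$ with bounded first and second derivatives. There are constants $d_i$ with
\[
b_0(d_i+\lambda_iz)=s_i\lambda_iz,\qquad z\in K .
\]
The intervals $K_i:=d_i+\lambda_iK$ are disjoint, and $K_{i+1}$ lies to the left of $K_i$.

On $K_i$ define $f(x,m):=\lambda_i\gamma_if_i((x-d_i)/\lambda_i,m)$. Keep the formula for $i=N$ to the left of $K_N$, and the one for $i=1$ to the right of $K_1$. Between $K_{i+1}$ and $K_i$, pass from one formula to the next by a convex combination with a smooth monotone weight in $x$. By \eqref{ordered}, $f$ is nonincreasing in $x$. So the data are standard, and we choose $\bar a$ satisfying \eqref{cap}.

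For $m\in\mathcal C$, the path $d_i+\lambda_iZ^i$ stays in $K_i$, and its control satisfies $\alpha=p$ in \eqref{adjoint}. It is therefore optimal in the new game. Let $\mu_0$ give mass $\vartheta w_i/\lambda_i$ to its initial point, where $\vartheta$ normalizes the total mass. The mean production is then $\vartheta m'$ plus a fixed constant. Compose $f(x,\cdot)$ with the inverse of this increasing affine map, and transform $\mathcal C,\iota,v$ accordingly. By \eqref{margin}, the lemma holds for $\sigma=0$.

\smallskip\noindent\emph{Step 4: noise.}
A volatility $\sigma'$ changes each $X^\alpha$ by at most $C\sigma'\|W\|$. Since $f$ is bounded, it changes $J$ by $O(\sigma')$, uniformly in $\alpha$ and $m$. By \eqref{growth}, it changes $\Lambda$ uniformly by $O(\sqrt{\sigma'})$. The margins in \eqref{margin} show that the lemma holds for some small $\sigma'>0$.

For a given $\sigma>0$, multiply states, controls and means by $\theta:=\sigma/\sigma'$. That is, use the drift $\theta b_0(x/\theta)$, the marginal revenue $\theta f(x/\theta,m/\theta)$ and the cap $\theta\bar a$. This multiplies $J$ by $\theta^2$ and gives an equivalent game with volatility $\sigma$.
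\end{proof}

We apply the lemma with $N=3$ and
\[
(\Gamma y)_i:=y_i+\tfrac14\big(\tfrac34y_i+y_{i+1}\big),\qquad i\in\mathbb Z/3\mathbb Z .
\]
Put $\Phi(y):=\mathrm{sat}(\Gamma y)$ and $\mathbf 1:=(1,1,1)$. Since $\sum_iy_iy_{i+1}\ge-|y|^2/2$,
\begin{equation}\label{repel}
\langle y,\Gamma y-y\rangle\ge\tfrac1{16}|y|^2,\qquad|\Gamma y-y|\le\tfrac7{16}|y| .
\end{equation}

The only fixed points of $\Phi$ are $0$ and $\pm\mathbf 1$. Indeed, a fixed point $y$ lies in $[-1,1]^3$. If $y_{i+1}=1$, then $(\Gamma y)_i>y_i$, which forces $y_i=1$; hence $y=\mathbf 1$. The case $y_{i+1}=-1$ is symmetric. Otherwise $\Gamma y=y$, and $y=0$ by \eqref{repel}.

Let $U_\pm:=\{y:|y\mp\mathbf 1|_\infty<1/4\}$. We have $\Phi=\pm\mathbf 1$ on $U_\pm$. Choose $\eta\le1/64$ so small that $|\Phi(y)-y|>\eta$ on the compact set
\[
\Sigma:=\{y\in[-2,2]^3:|y|\ge\tfrac14\}\setminus(U_+\cup U_-).
\]

Start the Fictitious Play from $\iota(y^1)$, where $y^1\in[-1,1]^3$. It stays in the convex set $\mathcal C$, and $y^n:=v(\hat m^n)$ satisfies
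\begin{equation}\label{fp}
y^{n+1}=y^n+\tfrac1{n+1}\big(\Phi(y^n)+e^n-y^n\big),\qquad|e^n|\le\eta .
\end{equation}
Thus $y^n$ stays within distance $\eta$ of $[-1,1]^3$. Once it enters $U_+$ or $U_-$, it stays there.

The condition $|y^n|\ge1/4$ is also preserved. If $|y^n|\ge1/2$, then \eqref{repel} gives $|y^{n+1}|\ge\frac9{16}|y^n|-2\eta\ge1/4$. If $1/4\le|y^n|\le1/2$, then $\Phi(y^n)=\Gamma y^n$, and \eqref{repel} gives $\langle y^n,y^{n+1}-y^n\rangle\ge0$, so $|y^{n+1}|\ge|y^n|$.

Now let $y^1$ run along a curve in $[-1,1]^3\cap\{|y|\ge1/4\}$ from $-\mathbf 1$ to $\mathbf 1$. Consider the parameters for which the sequence enters $U_+$, and those for which it enters $U_-$. These two sets are disjoint and nonempty, and they are open because $\Lambda$ is continuous. By connectedness, some parameter belongs to neither. The corresponding sequence stays in $\Sigma$.

If $\hat m^n$ converged pointwise, then $y^n$ would converge to some $y\in\Sigma$. By \eqref{fp}, $y^n$ is the average of $y^1$ and the vectors $\Phi(y^j)+e^j$, $j<n$. Hence $|\Phi(y)-y|\le\eta$, which contradicts the choice of $\eta$. \qed

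\begin{thebibliography}{99}

\bibitem{CH} P.~Cardaliaguet and S.~Hadikhanloo, \emph{Learning in mean field games: the fictitious play}, ESAIM Control Optim. Calc. Var., 23 (2017), pp.~569--591.

\bibitem{CK} K.~Cui and H.~Koeppl, \emph{Approximately solving mean field games via entropy-regularized deep reinforcement learning}, in Proceedings of AISTATS, 2021.

\bibitem{Dianetti} J.~Dianetti, \emph{Strong solutions to submodular mean field games with common noise and related McKean--Vlasov FBSDEs}, arXiv:2212.12413 (2022).

\bibitem{DFFF} J.~Dianetti, S.~Federico, G.~Ferrari, and G.~Floccari, \emph{Multiple equilibria in mean-field game models for large oligopolies with strategic complementarities}, arXiv:2401.17034 (2024).

\bibitem{DFFN1} J.~Dianetti, G.~Ferrari, M.~Fischer, and M.~Nendel, \emph{Submodular mean field games: existence and approximation of solutions}, Ann. Appl. Probab., 31 (2021), pp.~2538--2566.

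\bibitem{DFFN2} J.~Dianetti, G.~Ferrari, M.~Fischer, and M.~Nendel, \emph{A unifying framework for submodular mean field games}, Math. Oper. Res., 48 (2023), pp.~1679--1710.

\bibitem{HR} J.~K.~Hale and G.~Raugel, \emph{Convergence in gradient-like systems with applications to PDE}, Z. Angew. Math. Phys., 43 (1992), pp.~63--124.

\bibitem{Hirsch} M.~W.~Hirsch, \emph{Systems of differential equations that are competitive or cooperative II: convergence almost everywhere}, SIAM J. Math. Anal., 16 (1985), pp.~423--439.

\bibitem{KLR} T.~J.~Kehoe, D.~K.~Levine, and P.~M.~Romer, \emph{On characterizing equilibria of economies with externalities and taxes as solutions to optimization problems}, Econom. Theory, 2 (1992), pp.~43--68.

\bibitem{LP} R.~E.~Lucas and E.~C.~Prescott, \emph{Investment under uncertainty}, Econometrica, 39 (1971), pp.~659--681.

\bibitem{LT} Z.-Q.~Luo and P.~Tseng, \emph{Error bounds and convergence analysis of feasible descent methods: a general approach}, Ann. Oper. Res., 46 (1993), pp.~157--178.

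\bibitem{MR} P.~Milgrom and J.~Roberts, \emph{Rationalizability, learning, and equilibrium in games with strategic complementarities}, Econometrica, 58 (1990), pp.~1255--1277.

\bibitem{Neary} P.~R.~Neary, \emph{Equilibrium envelopes in supermodular games}, arXiv:2611.24614 (2026).

\bibitem{Smale} S.~Smale, \emph{On the differential equations of species in competition}, J. Math. Biol., 3 (1976), pp.~5--7.

\bibitem{Takac} P.~Tak\'a\v{c}, \emph{Linearly stable subharmonic orbits in strongly monotone time-periodic dynamical systems}, Proc. Amer. Math. Soc., 115 (1992), pp.~691--698.

\bibitem{Topkis} D.~M.~Topkis, \emph{Equilibrium points in nonzero-sum $n$-person submodular games}, SIAM J. Control Optim., 17 (1979), pp.~773--787.

\end{thebibliography}
\end{document}
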